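# What Should Sellers See? Information Transparency and the Minimax Regret of Two-Way Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the cost of learning on a two-sided platform depends on what sellers are told about the customers who propose to them. We use the two-way learning model of Roy, Sunar, and Swaminathan (2026) with independent arrivals. There are $N$ sellers and $M$ epochs, and $\kappa$ measures how many proposals a seller can be sent per epoch. If proposals are anonymous, the minimax regret is $N(M^{1/3}+M/\kappa)$. If each proposal carries one of $D\ge2$ labels, it is $N(\sqrt{DM}+M/\kappa)$. Both rates hold for every assortment capacity, up to logarithmic factors and an additive term polylogarithmic in the horizon. In a thick market, one disclosed bit therefore raises the exponent from $1/3$ to $1/2$. We also classify all deterministic disclosure rules. The exponent is $1/2$ exactly when some seller can tell apart her two neighbors on a cycle of the compatibility graph.

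**Keywords:** assortment optimization; two-way learning; two-sided platform; information transparency; minimax regret

## 1. Introduction

On a service marketplace, a transaction needs the consent of both sides. A customer picks a seller from a displayed assortment and sends a request, which the seller may decline. The platform controls the assortment. It also controls what the request reveals, such as the customer's location or history.

Roy et al. (2026) formulate the *two-way learning* (TWL) problem for such a platform. Both sides follow multinomial logit (MNL) models with unknown parameters, and sellers review their proposals once every $K$ periods. In an extension, those authors let the platform conceal customer features, and they conclude that concealment does not affect their regret guarantee.

We ask whether concealment affects the *best possible* regret. Hiding features reduces the number of seller parameters, so one expects a smaller constant. We show that it changes the exponent.

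### 1.1. Summary of Main Results and Contributions

First, we determine the minimax regret (Theorems 1 and 2). Suppose sellers see one of $D\le M$ labels. Up to logarithmic factors and an additive polylogarithmic term, the minimax regret is
$$
N\Big(M^{1/3}+\frac M\kappa\Big)\quad\text{if }D=1,\qquad\qquad N\Big(\sqrt{DM}+\frac M\kappa\Big)\quad\text{if }D\ge2 .
$$
The first term is the cost of learning about sellers. The second is the benchmark's advantage from knowing future arrivals. Learning about customers adds only the polylogarithmic term. Our algorithm solves one concave program per epoch and needs no lower bound on any MNL weight.

The intuition for the cube root is as follows. With anonymous proposals, only the number of proposals a seller receives matters, and congestion makes the reward strictly concave in that number. If sellers match with small probability $x$ per epoch, their weights can be learned to relative error $\varepsilon\approx(Mx)^{-1/2}$. This error costs about $\min\{\varepsilon x,\varepsilon^2\}$ per epoch. The total, $\min\{\sqrt{Mx},1/x\}$, peaks at $M^{1/3}$. With labels, two sellers can exchange customers without changing their congestion, and concavity no longer helps.

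Second, we show that such exchanges are the only obstruction. Theorem 3 gives the exponent for every compatibility graph and every seller-specific disclosure rule.

Third, Theorem 4 shows that a separation persists against a benchmark that does not know future arrivals.

### 1.2. Related Literature

Ashlagi et al. (2022) and Aouad and Saban (2023) study two-sided assortments with known preferences. Agrawal et al. (2019) obtain square-root regret for one-sided MNL learning. Kim and Oh (2025) obtain square-root regret when agents are assigned directly to MNL sellers.

The closest work is Roy et al. (2026), who state an $O(\log^2(NT))$ bound over $T$ periods at every level of transparency. That bound is incompatible with our Lemma 6, which gives a fixed instance on which every admissible policy has linear regret. The proof of their Lemma 1 asserts that all display counts remain logarithmic with high probability, but these counts sum to at least $t$ by period $t$. We use their model and none of their results.

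In resource allocation, curvature is known to make estimation errors cost only their square. Bachoc et al. (2025) and Montanari et al. (2026) use this to obtain instance-dependent polylogarithmic regret when the optimum is interior. Bachoc et al. also prove a square-root worst-case rate for general success curves. We use the same principle. Our bounds, however, are uniform over instances whose curvature vanishes or whose optimum lies on the boundary, and this uniformity produces the exponent $1/3$.

We also borrow the sales-based description of MNL assortments (Davis et al. 2013, Gallego et al. 2015), the likelihood-ratio test of Wald (1945), and standard concentration and testing arguments (Lattimore and Szepesvári 2020). The fact that node totals determine flows on a tree is familiar from parallel-server systems (Harrison and López 1999). To our knowledge, the rates above and the classification of disclosure rules are new.

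### 1.3. Organization

§2 gives the model and §3 the algorithm. §4 and §5 state the upper and lower bounds and outline their proofs. §6 contains two extensions, and §7 concludes. All proofs are in the Electronic Companion.

## 2. Problem Formulation

There are $N$ sellers, $C$ customer types, and $T=MK$ periods, grouped into $M$ epochs of length $K$. In each period one customer arrives, with a type drawn independently from an unknown distribution $q$. The platform sees her type $z$ and displays a set $S$ of at most $B$ sellers. She proposes to $i\in S$ with probability
$$
p_i(S;v_z)=\frac{v_{z,i}}{1+\sum_{j\in S}v_{z,j}},
$$
and otherwise leaves.

A *disclosure rule* gives each seller $i$ a partition $E_i$ of the types. The seller sees only the cell from which a proposal comes. We call a cell $e\in E_i$, together with its seller, a *channel*, and write $u_e$ for the seller's MNL weight on it. Let $D=\max_i|E_i|$. Proposals are *anonymous* if $D=1$.

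Partitions into singletons give the base model of Roy et al. (2026), and hiding features merges cells. As in their Assumption 1, all weights $u_e$ and $v_{z,i}$ lie in $[0,1]$. They are unknown and otherwise unrestricted.

For proposal counts $n=(n_{z,i})$, put $n_e=\sum_{z\in e}n_{z,i}$ for $e\in E_i$. Seller $i$'s *load* is $x_i(n)=\sum_{e\in E_i}u_en_e$. At the end of an epoch she accepts a proposal from $e$ with probability $u_en_e/(1+x_i(n))$, and otherwise accepts none. Remaining proposals expire. Each match earns one unit, so the expected reward given $n$ is
$$
F_u(n)=\sum_i f(x_i(n)),\qquad f(x)=\frac x{1+x}.
$$

We write $\mathbf n$ for an epoch's random counts and set $\ell=2\log(2NCT)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 2.1. Clairvoyant Policy and Its Fluid Relaxation

As in Roy et al. (2026), the clairvoyant knows all parameters and the epoch's arrival sequence, but not future choices. Let $V^*$ be her optimal expected reward per epoch.

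Let $Q(v_z)$ be the convex hull of the vectors $p(S;v_z)$ with $|S|\le B$. It consists of the vectors $(v_{z,i}y_i)_i$ with
$$
0\le y_i\le y_0,\qquad \sum_{i=1}^N y_i\le By_0,\qquad y_0+\sum_{i=1}^N v_{z,i}y_i=1. \tag{1}
$$
Indeed, each $p(S;v_z)$ has this form. Conversely, write $(y_i/y_0)_i$ as a convex combination $\sum_{|S|\le B}\alpha_S\mathbf 1_S$, and display $S$ with probability $y_0\alpha_S(1+\sum_{i\in S}v_{z,i})$. Rescaling the $y_i$ shows that $Q(v_z)$ grows with $v_z$. It also contains $0$.

The set of *plans* is
$$
P=P(q,v)=\{n:\ n_z\in Kq_zQ(v_z)\text{ for all }z\}.
$$
Let $n^*$ maximize $F_u$ over $P$, with value $F^*$ and loads $x_i^*$. The *price* of $e\in E_i$ is $\lambda_e=u_ef'(x_i^*)$, and we write $\lambda\cdot n=\sum_e\lambda_en_e$.

An instance is *$\kappa$-thick* if some plan has $n_e\ge\kappa$ for every channel. This condition does not involve $u$. For example, if all $v_{z,i}\ge v_0$ and every cell has probability at least $q_0$, displaying one uniformly random seller gives $\kappa=Kq_0v_0/(2N)$.

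### 2.2. Performance Evaluation via Regret

An *admissible* policy $\pi$ may randomize, and uses only past observations and the current customer's type. Its regret is
$$
\mathrm{Reg}_\pi=MV^*-\mathbb E[\text{number of matches under }\pi].
$$

**Lemma 1.** *The mean count vector of every policy, clairvoyant or not, lies in $P$, and $V^*\le F^*$. On a $\kappa$-thick instance, an admissible policy that knows the parameters can earn at least $F^*-10N/\kappa$ per epoch.*

## 3. The Fluid-UCB Algorithm

The algorithm has a precision parameter $\eta\in(0,1/4]$. It keeps optimistic estimates $\bar q,\bar v,\bar u$, which start at $1$ and are updated between epochs.

**Step I: Offer assortments.** Compute a maximizer $\bar n$ of $F_{\bar u}$ over $P(\bar q,\bar v)$. Using (1), find for each type a distribution over assortments with $K\bar q_z\,\mathbb E\,p(S;\bar v_z)=\bar n_z$. Throughout the epoch, draw assortments independently from these distributions.

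**Step II: Update customer estimates.** For an empirical frequency $\hat p$ based on $\tau$ observations, let
$$
U(\hat p,\tau)=\max\{p\in[0,1]:\ p-\hat p\le\sqrt{2p\ell/\tau}\},\qquad U(\cdot,0)=1 .
$$
Obtain $\bar q_z$ by applying $U$ to the frequency of type $z$.

For each pair $(z,i)$, consider the periods in which a type-$z$ customer was shown $i$ and chose either $i$ or nobody. Let $\tau$ be their number and $\hat p$ the fraction in which she chose $i$. Define $\bar v_{z,i}$ by $f(\bar v_{z,i})=\min\{U(\hat p,\tau),1/2\}$.

**Step III: Update seller estimates.** Fix a channel $e$, and let $n_s$ be its count in epoch $s$. Let $Y_s$ indicate that its seller accepted from $e$, and $I_s$ that she accepted from $e$ or from nobody. With $w^-=w\exp(-\eta)$, define
$$
Z_m(w)=\sum_{s<m}I_s\Big[\log\frac{1+wn_s}{1+w^-n_s}-\eta Y_s\Big].
$$
This is the log-likelihood ratio of $w^-$ against $w$, and it is nondecreasing in $w$. In epoch $m$, use the largest $\bar u_e\in[0,1]$ such that $Z_s(\bar u_e)\le\ell$ for all $s\le m$.

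## 4. Upper Bound on the Regret of Fluid-UCB

**Theorem 1.** *On every $\kappa$-thick instance, Fluid-UCB satisfies the following.*

*(a) If $D=1$ and $\eta=\min\{1/4,(\ell^2/M)^{1/3}\}$, then*
$$\mathrm{Reg}\lesssim NM^{1/3}\ell^{4/3}+NM/\kappa+NC\ell^2 .$$

*(b) For any disclosure rule, if $\eta=\min\{1/4,\ell\sqrt{D/M}\}$, then*
$$\mathrm{Reg}\lesssim N\ell\sqrt{DM}+NM/\kappa+NC\ell^2 .$$

The algorithm does not need to know $\kappa$.

### 4.1. Proof Outline for Theorem 1

Let $\mathbb E_m$ denote expectation given the history before epoch $m$. We suppress the epoch index on estimates and counts. Lemma EC.3 provides high-probability events $\mathcal G_m$ on which $\bar q\ge q$, $\bar v\ge v$, and $\bar u\ge u$.

First, the realized proposals are worth nearly as much as the plan.

**Lemma 2.** $\ \sum_m\mathbb E\big[\mathbf 1_{\mathcal G_m}\big(F_{\bar u}(\bar n)-\mathbb E_mF_{\bar u}(\mathbf n)\big)_+\big]\lesssim NM/\kappa+NC\ell^2$.

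Second, large errors in the seller weights have bounded total cost. Put $\tilde u_e=\bar u_e$ if $\bar u_e\le(1+8\eta)u_e$, and $\tilde u_e=u_e$ otherwise.

**Lemma 3.** *Under any admissible choice of assortments,*
$$\sum_m\mathbb E\big[\mathbf 1_{\mathcal G_m}\big(F_{\bar u}(\mathbf n)-F_{\tilde u}(\mathbf n)\big)\big]\lesssim ND\ell^2/\eta .$$

Third, under anonymity the remaining errors cost only their square.

**Lemma 4.** *Let $u\le\tilde u\le(1+\theta)u$, and let $\mathbf n\ge0$ be random with mean in $P$. Suppose $\mathbb EF_{\tilde u}(\mathbf n)\ge F_{\tilde u}(n^*)-s$. Then $r=F^*-\mathbb EF_u(\mathbf n)$ satisfies $r\le s+N\theta/4$. If $D=1$, then also $r\le2s+N\theta^2$.*

The theorem follows by balancing $ND\ell^2/\eta$ against $NM\eta^2$ or $NM\eta$.

## 5. Lower Bound on the Regret of Any Admissible Policy

**Theorem 2.** *There is a universal constant $c_0$ with the following property. Let $N\ge2$, $B\ge1$, $D\le M$, $\kappa\ge1$, and $K\ge c_0ND\kappa$. Suppose all sellers see the same $D$ labels, each carried by at least $2N$ types. Then every admissible policy has, on some $\kappa$-thick instance,*
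$$
\mathrm{Reg}\gtrsim\begin{cases}N(M^{1/3}+M/\kappa),&D=1,\\ N(\sqrt{DM}+M/\kappa),&D\ge2.\end{cases}
$$
*This holds even if $q$ and $v$ are known.*

Thickness already requires $K\ge ND\kappa$, so the condition on $K$ loses only a constant.

### 5.1. Proof Outline for Theorem 2

Start from a $\kappa$-thick instance with $u\le1/2$. Choose a set $E'$ of channels and a number $a$ such that $u_en_e\le a$ for all $e\in E'$ and $n\in P$. Draw independent uniform signs $\sigma_e$ for $e\in E'$. Obtain $u^\sigma$ by multiplying these weights by $1+\sigma_e\varepsilon$, where $0<\varepsilon\le1/2$.

**Lemma 5.** *Let $n^\sigma\in P$ satisfy $\lambda\cdot n^\sigma=\lambda\cdot n^*$, and let $x^\sigma$ be its loads under $u^\sigma$. The regret of any admissible policy, averaged over $\sigma$, is at least $M(\Delta-10N/\kappa)$, where*
$$
\Delta=\varepsilon\sum_{e\in E'}\lambda_e\mathbb E[\sigma_en_e^\sigma]-\sum_i\mathbb E(x_i^\sigma-x_i^*)^2-|E'|\,\varepsilon^2a^{3/2}\sqrt M .
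$$

For $D=1$ we apply this with loads of order $M^{-1/3}$. For $D\ge2$ we use loads of constant order and exchange labels between sellers. A separate instance supplies the term $NM/\kappa$.

**Lemma 6.** *Under the conditions of Theorem 2, there is a $\kappa$-thick instance, not depending on $M$, on which every admissible policy loses $\gtrsim N/\kappa$ in every epoch, even if it knows all parameters.*

One-epoch optimal values are continuous in the weights. Linear regret therefore persists if the zero weights of this instance are made slightly positive.

## 6. Extensions

### 6.1. Which Disclosure Rules Preserve the Fast Rate?

Suppose a known bipartite *compatibility graph* lists the pairs $(z,i)$ for which $v_{z,i}$ may be positive. Each $E_i$ now partitions the neighbors of $i$, and the algorithm omits all other pairs. Call a cycle of this graph *revealing* if some seller on it has her two cycle neighbors in different cells.

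**Theorem 3.** *Fix a disclosure rule and a compatibility graph in which some type has at least two neighbors. There is a constant $c_0$ such that, whenever $\kappa\ge c_0M^{2/3}$ and $K\ge c_0\kappa$, the minimax regret over $\kappa$-thick instances is*
$$
\widetilde\Theta(M^{1/2})\ \text{ if there is a revealing cycle},\qquad \widetilde\Theta(M^{1/3})\ \text{ otherwise}.
$$
*This holds for every $B\ge1$. Constants may depend on the graph, and $\widetilde\Theta$ hides powers of $\ell$.*

On a forest, even full disclosure preserves the fast rate. On a complete graph, disclosing one bit to one seller destroys it.

### 6.2. A Benchmark without Foresight

In Theorem 1, the benefit of anonymity is visible only when $\kappa$ exceeds about $\sqrt M$. Below that level, the clairvoyant's foresight dominates. To isolate the cost of learning about sellers, suppose $q$ and $v$ are known. Let $V^\circ$ be the best one-epoch value of an admissible policy that also knows $u$, and define $\mathrm{Reg}^\circ$ with $V^\circ$ in place of $V^*$.

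**Theorem 4.** *(a) If $D=1$, then for every $\kappa$ some policy has, on all $\kappa$-thick instances,*
$$
\mathrm{Reg}^\circ\lesssim N\big(M^{1/3}\ell^{4/3}+M^{1/2}\kappa^{-1/4}\ell+\ell^2\big).
$$

*(b) Let $N=C=2$ and $B=1$, and disclose the type to one seller. For all $K\ge2$ and $M\ge1$, every admissible policy has $\mathrm{Reg}^\circ\gtrsim\sqrt M$ on some $(K/8)$-thick instance.*

Thus thickness drives the coefficient of $\sqrt M$ down under anonymity, but not under disclosure. The policy in (a) solves a dynamic program and need not be computationally efficient.

## 7. Conclusions

In a thick market, what sellers can distinguish determines the exponent of the minimax regret. Congestion limits the cost of misjudging how many proposals a seller should receive. It does not limit the cost of misjudging which customers she should receive.

Each disclosure rule is measured against its own benchmark, so our results compare learning costs and do not say that anonymity yields more matches. We have not shown that the logarithmic factors, the term $NC\ell^2$, or the factor $\kappa^{-1/4}$ in Theorem 4 are optimal.

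---

# Electronic Companion

## EC.1. Supplementary Lemmas

For $x,y\ge0$, direct calculation gives
$$
\beta(x,y):=f(y)+f'(y)(x-y)-f(x)=\frac{(x-y)^2}{(1+x)(1+y)^2},
$$
and hence
$$
(f(x)-f(y))^2\le\beta(x,y)\le(x-y)^2. \tag{2}
$$
Summing the definition of $\beta$ over sellers gives, for every $n\ge0$,
$$
F^*-F_u(n)=\lambda\cdot(n^*-n)+\sum_i\beta(x_i(n),x_i^*). \tag{3}
$$

**Lemma EC.1.**

*(a) A plan is optimal if and only if, at its own prices, each type's component maximizes the price-weighted number of proposals.*

*(b) On a $\kappa$-thick instance, $\kappa\sum_e\lambda_e\le\lambda\cdot n^*\le N/4$.*

*(c) For scalars $\lambda>0$ and $n\ge0$ with $\lambda n\le1/4$, some $u\in[\lambda,4\lambda]$ satisfies $uf'(un)=\lambda$.*

**Proof.** Part (a) is the first-order condition for a concave function on a product of convex sets. For (b), apply it to a plan witnessing thickness, and use $xf'(x)\le1/4$. Part (c) follows from the intermediate value theorem. ∎

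**Lemma EC.2.** *If $X$ is a sum of independent variables in $[0,w]$, with $w\le1$ and $\mathbb EX=x$, then $f(x)-\mathbb Ef(X)\le37wf'(x)$.*

**Proof.** Assume $x>0$. The left side equals $f'(x)\,\mathbb E[(X-x)^2/(1+X)]$. The event $X\ge x/2$ contributes at most $2\operatorname{Var}(X)/x\le2w$ to this expectation. By Chernoff's bound, its complement contributes at most $x^2\exp(-x/(8w))\le35w^2$. ∎

**Lemma EC.3.** *Let $\mathcal G_m$ be the event that, in epoch $m$, we have $\bar q\ge q$, $\bar v\ge v$, $\bar u\ge u$, and for all $z,i$,*
$$
\frac{(\bar q_z-q_z)^2}{\bar q_z}\le\frac{16\ell}{K(m-1)},\qquad \frac{(\bar v_{z,i}-v_{z,i})^2}{\bar v_{z,i}}\le\frac{512\ell}{1+\tau},
$$
*where $\tau$ is the count for $(z,i)$ in Step II. The first inequality is vacuous for $m=1$. Then $\mathbb P(\mathcal G_m^c)\le5NCT\exp(-\ell)$.*

**Proof.** Take $\tau\ge1$ independent Bernoulli($p$) observations. By the Chernoff and Bernstein bounds, with probability at least $1-2\exp(-\ell)$,
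$$
-\sqrt{2p\ell/\tau}\le\hat p-p\le\sqrt{2p\ell/\tau}+\ell/\tau .
$$
Then $0\le U-p\le2\sqrt{2U\ell/\tau}+\ell/\tau$. Treating $U\le\ell/\tau$ and $U>\ell/\tau$ separately gives $(U-p)^2/U\le16\ell/\tau$. This remains true if $U$ is lowered toward $p$.

The observations for $(z,i)$ in Step II are independent Bernoulli($f(v_{z,i})$), whatever assortments were displayed. Also $\bar v-v\le4(f(\bar v)-f(v))$ and $\bar v\ge f(\bar v)$. This gives the bound for $\bar v$, which is trivial when $\tau=0$.

Given the counts and $I_s=1$, the variable $Y_s$ is Bernoulli($f(u_en_s)$). So $\exp Z_m(u_e)$ is a nonnegative martingale with mean one. It ever exceeds $\exp\ell$ with probability at most $\exp(-\ell)$. A union bound over types, pairs, values of $\tau$, and channels completes the proof. ∎

**Proof of Lemma 1.** Given that the current type is $z$, the choice probabilities are a mixture of the vectors $p(S;v_z)$. Hence $\mathbb E\mathbf n\in P$, and Jensen's inequality gives $V^*\le F^*$. Now implement $n^*$ with independently drawn assortments. By Lemmas EC.2 and EC.1(b), the loss is at most $37\sum_e\lambda_e\le10N/\kappa$. ∎

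## EC.2. Proofs for the Upper Bound

### Proof of Lemma 2

The first epoch contributes at most $N$. Fix $m\ge2$ and a history in $\mathcal G_m$. Put
$$\delta_{z,i}=1-\frac{q_zv_{z,i}}{\bar q_z\bar v_{z,i}}.$$
Since $v\le\bar v$, we have $p_i(S;v_z)\ge(v_{z,i}/\bar v_{z,i})\,p_i(S;\bar v_z)$. Thus $\mathbb E_m\mathbf n_{z,i}\ge(1-\delta_{z,i})\bar n_{z,i}$. Deleting proposals independently can only lower the reward, so we may assume equality.

*The loss at one seller.* Fix $i$, and compute loads with the weights $\bar u$. Let $\bar x$ be her planned load, $X$ her realized load, and $x=\mathbb E_mX$. Set
$$
w=\max_{e\in E_i}\bar u_e,\qquad \Lambda_i=wf'(\bar x),\qquad H_i=\sum_z\bar n_{z,i}\delta_{z,i}^2 .
$$
Cauchy–Schwarz gives $\bar x-x\le\sqrt{w\bar xH_i}$. There are two cases.

- If $x<\bar x/2$, this yields $f(\bar x)\le\bar x\le4H_i$.
- If $x\ge\bar x/2$, then $f(\bar x)-f(x)\le2(\bar x-x)f'(\bar x)\le\sqrt{\Lambda_iH_i}$. Lemma EC.2 also gives $f(x)-\mathbb E_mf(X)\le148\Lambda_i$.

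The loss never exceeds $1$, so in both cases
$$
f(\bar x)-\mathbb E_mf(X)\lesssim\Lambda_i+\min\{1,H_i\}.
$$
Because $P(\bar q,\bar v)\supseteq P$, Lemma EC.1(b) applies to the optimistic program and gives $\sum_i\Lambda_i\le N/(4\kappa)$.

*Summing the errors.* Fix $(z,i)$. Let $\tau_m$ be its count before epoch $m$, and put $\mu_m=\mathbb E_m(\tau_{m+1}-\tau_m)$. A displayed set $S\ni i$ produces an observation with probability at least $p_i(S;\bar v_z)/\bar v_{z,i}$. Therefore $\mu_m\ge q_z\bar n_{z,i}/(\bar q_z\bar v_{z,i})$.

Write $\delta=(1-q/\bar q)+(q/\bar q)(1-v/\bar v)$ and use the definition of $\mathcal G_m$. This gives
$$
\bar n_{z,i}\delta_{z,i}^2\lesssim\bar n_{z,i}(1-q_z/\bar q_z)^2+\frac{\ell\mu_m}{1+\tau_m}.
$$
Since $\sum_i\bar n_{z,i}\le K\bar q_z$, the first terms sum over $(z,i)$ to at most $16C\ell/(m-1)$. Their sum over epochs is $\lesssim C\ell^2$.

For the second terms, let $t=1+\tau_m$. The increment $J=\tau_{m+1}-\tau_m$ is conditionally binomial. Size-biasing and Jensen's inequality give
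$$
\mathbb E_m\log\frac{t+J}t\ge\mathbb E_m\frac J{t+J}\ge\frac{\mu_m}{t+1+\mu_m}\ge\frac13\min\{1,\mu_m/t\}.
$$
Telescoping gives $\mathbb E\sum_m\min\{1,\ell\mu_m/(1+\tau_m)\}\le3\ell\log(1+T)$. Summing over the $NC$ pairs proves the lemma. ∎

### Proof of Lemma 3

Fix a channel and drop its index. Let $X_m$ be its seller's true load in epoch $m$, and define
$$
g_m(w)=\frac{(w-u)n_m}{(1+X_m)(1+wn_m)}.
$$
On $\mathcal G_m$, the seller's load under $\tilde u$ is at least $X_m$, and her load under $\bar u$ is at least $\bar un_m$. Recall that $f(y)-f(x)=(y-x)/((1+x)(1+y))$. It follows that $F_{\bar u}(\mathbf n)-F_{\tilde u}(\mathbf n)$ is at most the sum over channels of
$$
g_m(\bar u)\,\mathbf 1\{\bar u>(1+8\eta)u\}. \tag{4}
$$

Fix $w\in[0,1]$. We have
$$
\log\frac{1+wn}{1+w^-n}=\int_0^\eta f(w\exp(-t)n)\,dt\ge\eta f(w^-n).
$$
The epochs with $\bar u\ge w$ form an initial segment, and $Z_m(w)\le\ell$ at the last of them. Hence
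$$
\sum_m\mathbf 1\{\bar u\ge w\}\,I_m\big(f(w^-n_m)-Y_m\big)\le\ell/\eta+1 .
$$
The indicator is determined before epoch $m$. Given the past and the counts, $I_m(f(w^-n_m)-Y_m)$ has mean $g_m(w^-)$. Therefore
$$
\mathbb E\sum_m\mathbf 1\{\bar u\ge w\}\,g_m(w^-)\le\ell/\eta+1. \tag{5}
$$

Epochs with $\bar u-u\le1/T$ contribute at most $1$ in total to (4). Group the others by the index $j\in\{1,\dots,\lceil\log_2T\rceil\}$ for which $2^{-j}<\bar u-u\le2^{1-j}$. Group $j$ contributes only if $2^{-j}>4\eta u$ and $w:=u+2^{-j}\le1$. For such $j$,
$$
w^--u\ge2^{-j}-\eta u-\eta2^{-j}\ge2^{-j-1}.
$$
Thus $g_m(w^-)\ge0$ in every epoch. In the epochs of group $j$, we also have $\bar u\ge w$ and $g_m(\bar u)\le4g_m(w^-)$. By (5), each group contributes at most $4(\ell/\eta+1)$ in expectation. Summing over groups and over at most $ND$ channels proves the lemma. ∎

### Proof of Lemma 4

Let $h=F_{\tilde u}-F_u$. The hypothesis gives
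$$
r\le s+\mathbb Eh(\mathbf n)-h(n^*). \tag{6}
$$
Since $0\le f((1+\theta)x)-f(x)\le\theta xf'(x)\le\theta/4$, the first claim follows.

For any disclosure rule, (2), (3), and Lemma EC.1(a) give $\sum_i\mathbb E(f(x_i(\mathbf n))-f(x_i^*))^2\le r$. Hence
$$
\sum_i\mathbb E|f(x_i(\mathbf n))-f(x_i^*)|\le\sqrt{Nr}. \tag{7}
$$

If $D=1$, passing to $\tilde u$ multiplies each seller's load by a fixed $c\in[1,1+\theta]$. We have
$$
f(cx)-f(cy)=(f(x)-f(y))\,\frac{c(1+x)(1+y)}{(1+cx)(1+cy)},
$$
and the last fraction lies in $[1/c,c]$. So (7) implies
$$
|\mathbb Eh(\mathbf n)-h(n^*)|\le\theta\sqrt{Nr}. \tag{8}
$$
Finally, $\theta\sqrt{Nr}\le r/2+N\theta^2/2$, and (6) gives the second claim. ∎

### Proof of Theorem 1

By Lemma EC.3, the events $\mathcal G_m^c$ cost at most $NM\cdot5NCT\exp(-\ell)\le2$ in total.

On $\mathcal G_m$, optimism gives $F_{\bar u}(\bar n)\ge F_{\bar u}(n^*)\ge F_{\tilde u}(n^*)$. So Lemma 4 applies conditionally, with $\theta=8\eta$ and
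$$
s=\big(F_{\bar u}(\bar n)-\mathbb E_mF_{\bar u}(\mathbf n)\big)_++\mathbb E_m\big[F_{\bar u}(\mathbf n)-F_{\tilde u}(\mathbf n)\big].
$$
Lemmas 1–3 now give
$$
\mathrm{Reg}\lesssim NM/\kappa+NC\ell^2+ND\ell^2/\eta+NM\eta .
$$
When $D=1$, the last term improves to $NM\eta^2$. Substituting the stated values of $\eta$ and using $D\le C$ proves the theorem. ∎

## EC.3. Proofs for the Lower Bound

### Proof of Lemma 5

Expanding each seller's reward around $x_i^*$ gives, for all $n\ge0$,
$$
F_{u^\sigma}(n)=F^*+\lambda\cdot(n-n^*)+\varepsilon\sum_{e\in E'}\sigma_e\lambda_en_e-\sum_i\beta(x_i^\sigma(n),x_i^*), \tag{9}
$$
where $x^\sigma(n)$ denotes loads under $u^\sigma$. Evaluate (9) at $n^\sigma$. By (2) and Lemma 1, the clairvoyant's average value is at least $F^*-10N/\kappa$ plus the first two terms of $\Delta$.

Now consider a policy. Sellers respond only at the end of an epoch. So $\nu=\mathbb E_m\mathbf n\in P$ is a function of the earlier history, and this function does not depend on $\sigma$. By (9), the policy's average reward in epoch $m$ is at most $F^*+\varepsilon\sum_{e\in E'}\mathbb E[\sigma_e\lambda_e\nu_e]$.

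Changing one MNL weight from $w$ to $w'$ gives a Kullback–Leibler divergence of at most $(w-w')^2/w'$, by the inequality $\log y\le y-1$. Flipping $\sigma_e$ therefore contributes at most $8\varepsilon^2\mathbb E[u_e\mathbf n_e]\le8\varepsilon^2a$ per epoch. By the chain rule and Pinsker's inequality, the two laws of the history are within total variation $2\varepsilon\sqrt{Ma}$. Thus every statistic $\psi\in[0,a]$ of the history satisfies
$$
\mathbb E[\sigma_e\psi]\le\varepsilon a\sqrt{Ma}. \tag{10}
$$
Taking $\psi=\lambda_e\nu_e$ gives the third term of $\Delta$. ∎

### Proof of Lemma 6

Split the sellers into $\lfloor N/2\rfloor$ pairs, each with its own types. Customers have weight zero on the sellers of other pairs. A *flexible* type has weight $1$ on both sellers of its pair. A *captive* type has weight $1$ on one of them and $0$ on the other.

If a seller is left over, give her $u=0$ and one captive type per label, each with $2\kappa$ expected arrivals per epoch. All remaining arrival probability goes to a type with $v=0$, and unused types have probability zero.

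Let $b=\min\{B,2\}$ and $k=\max\{\kappa,k_0\}$. We will choose a small universal constant $\rho$ and then a large universal constant $k_0$. In each pair, label 1 has the following types.

| Type | Expected arrivals per epoch |
|---|---|
| captive to seller 1 | $2k$ |
| captive to seller 2 | $2bk$ |
| flexible | $A=\rho\sqrt k$ |

The two sellers' weights on label 1 are $1/k$ and $1/(bk)$. Every other label has weight zero and one flexible type with $12\kappa$ expected arrivals. The instance is $\kappa$-thick, and the hypotheses provide enough types and periods. Below, we fix one pair and one epoch, and ignore labels other than 1.

*Linearization.* Give each captive customer a fair coin that decides whether she would propose if shown her seller. Let $X_i$ be seller $i$'s load from captives when they are always shown their seller. Let $\zeta_i$ be her load from flexible customers. Every policy earns at most
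$$
\mathbb E\sum_{i=1}^2\big[f(X_i)+f'(X_i)\zeta_i\big].
$$
By (2), a policy that always shows captives their seller earns at least this expression minus $(A^2+A)/k^2$.

Fix a period $t$, and from now on condition on its customer being flexible. Period $t$ contributes
$$
\frac A{kK}\,\mathbb E\big[f'(X_1)p_1(S_t)+f'(X_2)p_2(S_t)/b\big]
$$
to the linear term.

Let $W_s$ be period $s$'s contribution to $X_1-X_2$. Put $\gamma_i=\mathbb E[f'(X_i)\mid W_1,\dots,W_{t-1}]$, and define $\gamma_i'$ by also conditioning on all arrival types. Let
$$
\varphi(\gamma)=\max_{|S|\le B}\{\gamma_1p_1(S)+\gamma_2p_2(S)/b\}.
$$
For an admissible policy, the expectation in period $t$'s contribution is at most $\mathbb E\varphi(\gamma)$. The clairvoyant can attain $\mathbb E\varphi(\gamma')$, simultaneously for all periods and all pairs.

On the nonnegative quadrant,
$$
\varphi(\gamma)=\begin{cases}\gamma_1/2+(\gamma_2-\gamma_1)_+/2,&b=1,\\ \gamma_1/2+(\gamma_2-\gamma_1)_+/6+(\gamma_2/12-\gamma_1/3)_+,&b=2.\end{cases}
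$$
In both cases $\varphi(\gamma)-|\gamma_2-\gamma_1|/12$ is convex. Conditional Jensen gives
$$
\mathbb E\varphi(\gamma')-\mathbb E\varphi(\gamma)\ge\tfrac1{12}\big(\mathbb E|\gamma_2'-\gamma_1'|-\mathbb E|\gamma_2-\gamma_1|\big)\ge0. \tag{11}
$$

*The value of knowing the arrivals.* Each $X_i$ has mean $1-1/K$ and variance at most $1/k$, so $\mathbb E(X_i-1)^2\le2/k$. Since $f''(1)=-1/4$ and $|f'''|\le6$,
$$
f'(X_2)-f'(X_1)=\tfrac14\sum_{s\ne t}W_s+R,\qquad\mathbb E|R|\le12/k .
$$
The $W_s$ are independent and centered, with variance at most $2/(kK)$. So for $t-1\le K/72$,
$$
\mathbb E|\gamma_2-\gamma_1|\le\frac1{24\sqrt k}+\frac{12}k .
$$

Next let $\Xi=\sum_{s\ne t}\mathbb E[W_s\mid\text{type in period }s]$. Its summands are independent, centered, and at most $1/(2k)$ in absolute value. Its variance is
$$\omega^2=\frac{(K-1)(1+1/b)}{2kK}\ge\frac1{2k}.$$
Thus $\mathbb E\Xi^4\le3\omega^4+\omega^2/(4k^2)\le4\omega^4$. Hölder's inequality gives $\mathbb E|\Xi|\ge\omega/2\ge1/(3\sqrt k)$. Conditioning on the types alone, we obtain
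$$
\mathbb E|\gamma_2'-\gamma_1'|\ge\frac1{12\sqrt k}-\frac{12}k .
$$

For large $k_0$, the left side of (11) is therefore at least $1/(576\sqrt k)$ in at least $K/72$ periods. With $c_1=1/(72\cdot576)$, the clairvoyant's advantage in each pair is at least
$$
\frac{c_1\rho}k-\frac{\rho^2}k-\frac\rho{k^{3/2}}.
$$
Take $\rho=c_1/2$ and $k_0$ large. This expression is then $\gtrsim1/\kappa$. Summing over pairs proves the lemma. ∎

### Proof of Theorem 2

Use pairs as above, treating any leftover seller and probability in the same way. Now give each pair exactly one flexible type per label, with $12\kappa$ expected arrivals. Put $A=12\kappa D$.

For $0<\alpha\le1/2$, consider the seller prices $\alpha/A$ and $\alpha/(bA)$. Checking the at most three nonempty assortments shows that all vectors
$$
p(t)=\Big(\frac{5+t}{12},\ \frac{b(1-t)}{12}\Big),\qquad t\in[-1,1],
$$
are feasible and maximize price-weighted proposals.

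Let $n^*$ use $p(0)$ for every flexible type. This plan witnesses thickness. By Lemma EC.1(c), there are label-independent weights, each at most $4\alpha/A$, that produce the stated prices at $n^*$. By Lemma EC.1(a), $n^*$ is then optimal. We apply Lemma 5 and compute each pair's contribution to $\Delta$.

*Case $D=1$.* Perturb seller 1's weight, and let $n^\sigma$ use $p(\sigma)$. We may take $a=2\alpha$, and all loads lie in $[0,3\alpha]$. The contribution is at least
$$
\frac{\varepsilon\alpha}{12}-18\alpha^2-\varepsilon^2(2\alpha)^{3/2}\sqrt M. \tag{12}
$$
With $\varepsilon=M^{-1/3}/4$ and $\alpha=\varepsilon/432$, this is at least $\varepsilon\alpha/48\gtrsim M^{-2/3}$.

*Case $D\ge2$.* Set $\alpha=1/2$. For each $j\le\lfloor D/2\rfloor$, perturb seller 1's weight on label $2j-1$ with sign $\sigma_j$. In $n^\sigma$, label $2j-1$ uses $p(\sigma_j)$, label $2j$ uses $p(-\sigma_j)$, and any remaining label uses $p(0)$.

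Each seller's total count is unchanged, and we may take $a=1/D$. So only seller 1's load changes, and by at most $\varepsilon$. The contribution is at least
$$
\frac\varepsilon{72}-\varepsilon^2-\frac{\varepsilon^2}2\sqrt{M/D}.
$$
With $\varepsilon=\sqrt{D/M}/216$, this is at least $\varepsilon/144$.

Let $L=M^{1/3}$ in the first case and $L=\sqrt{DM}$ in the second. Lemmas 5 and 6 show that the worst-case regret is at least both $cNL-10NM/\kappa$ and $c'NM/\kappa$, for universal $c,c'>0$. A suitable fixed convex combination of these bounds is $\gtrsim N(L+M/\kappa)$. ∎

## EC.4. Proof of Theorem 3

*Upper bounds.* Theorem 1(b) covers graphs with a revealing cycle. Suppose there is none. It suffices to prove the second claim of Lemma 4 in the form $r\le2s+O(\theta^2+1/\kappa)$ for the counts generated by Fluid-UCB. The proof of Theorem 1(a) then applies.

Let $\nu=\mathbb E\mathbf n$. On an edge $(z,i)$ in channel $e$, place the flow $\lambda_e(\nu_{z,i}-n^*_{z,i})$. Let $\phi_z$ and $\phi_i$ be the sums of the flows at type $z$ and seller $i$.

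Lemma EC.1(a) gives $\phi_z\le0$, so $\sum_z|\phi_z|=\lambda\cdot(n^*-\nu)$. Also
$$
\phi_i=\mathbb E\big[f(x_i(\mathbf n))-f(x_i^*)+\beta(x_i(\mathbf n),x_i^*)\big].
$$
By (3), (7), and $r\le N$,
$$
\sum_z|\phi_z|+\sum_i|\phi_i|\le r+\sqrt{Nr}\le2\sqrt{Nr}.
$$

For $e\in E_i$, let $O_e$ be the set of nodes reachable from the types of $e$ after deleting seller $i$. It contains no type from another channel of $i$, since that would close a revealing cycle. Thus the only edges leaving $O_e$ are those of $e$, and
$$
\lambda_e(\nu_e-n_e^*)=\sum_{\text{types }z\in O_e}\phi_z-\sum_{\text{sellers }j\in O_e}\phi_j .
$$
The count $\mathbf n_e$ is binomial. Lemma EC.1 gives $\lambda_e\le N/(4\kappa)$ and $\lambda_e\nu_e\le N/4$. Hence
$$
\lambda_e\mathbb E|\mathbf n_e-n_e^*|\le2\sqrt{Nr}+\lambda_e\sqrt{\nu_e}\le2\sqrt{Nr}+N/\sqrt\kappa. \tag{13}
$$

Fix a seller. Let $x$ and $y$ be her loads at $\mathbf n$ and $n^*$, and let $h_i$ be her summand in $h$. Put
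$$d=\sum_{e\in E_i}u_e|\mathbf n_e-n_e^*|\le x+y.$$
In $f(x)-f(y)=(x-y)/((1+x)(1+y))$, passing to $\tilde u$ changes the numerator by at most $\theta d$. It multiplies the denominator by a factor in $[1,(1+\theta)^2]$. So
$$
|h_i(\mathbf n)-h_i(n^*)|\le2\theta|f(x)-f(y)|+\frac{\theta d}{(1+x)(1+y)}\le4\theta|f(x)-f(y)|+\theta df'(y).
$$
The last step is immediate if $x\ge y$. If $x<y$, it follows from $d\le2(1+y)$ and
$$\frac1{(1+x)(1+y)}=f'(y)+\frac{f(y)-f(x)}{1+y}.$$

Combining this bound with (6), (7), and (13) gives
$$
r\le s+4\theta\sqrt{Nr}+\theta ND\big(2\sqrt{Nr}+N/\sqrt\kappa\big).
$$
The arithmetic–geometric mean inequality yields the required bound on $r$.

*Lower bounds.* Take $q$ uniform. We will choose a set of *active* edges, each with $v\ge2^{-N}$. In channels containing an active edge, set $v=0$ on the other edges. In all remaining channels, set $u=0$ and $v=1$. Displaying one uniformly random seller shows that the instance is $(K/c_0)$-thick for large $c_0$. Adding an option of price zero never increases an assortment's price-weighted value.

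For the cube-root bound, activate two edges at one type, with $v=1$. Calculation (12), with $A=K/C$, gives $\Delta\gtrsim M^{-2/3}$.

For the square-root bound, activate a revealing cycle. Number its sellers $1,\dots,k$ and its types $z_1,\dots,z_k$ so that $z_j$ joins $j$ and $j+1$ modulo $k$, and seller 1 distinguishes $z_1$ from $z_k$. Give seller $j$ the price $\pi_j/(4K)$ on her active channels, as follows.

- If $B=1$, take $\pi_j=1$ and $v=1$ on the cycle. For each cycle type, both of its cycle neighbors are optimal singletons.
- If $B\ge2$, take $\pi_j=2^{-j}$. For each cycle type, give the lower-priced neighbor weight $1$. Give the higher-priced neighbor the weight $v$ for which $f(v)$ is the ratio of the lower price to the higher. Then the higher-priced singleton and the pair are both optimal, with value equal to the lower price.

Let $n^*$ mix each cycle type's two optimal assortments equally. By Lemma EC.1(c), weights $u_j\le1/K$ realize these prices, so $n^*$ is optimal.

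Changing a type's mixture transfers price-weighted proposals between its two neighbors. Hence, for some $s_0\in(0,1]$ depending only on $k$, the following plans are feasible for both signs $\sigma$:
$$
n^\sigma_{z_j,j}=n^*_{z_j,j}+\sigma s_0K/\pi_j,\qquad n^\sigma_{z_j,j+1}=n^*_{z_j,j+1}-\sigma s_0K/\pi_{j+1}.
$$
They preserve every seller's total count. Perturb only seller 1's channel containing $z_1$. Lemma 5, with $a=1$, gives
$$\Delta\ge\varepsilon s_0/4-\varepsilon^2-\varepsilon^2\sqrt M.$$
Taking $\varepsilon=s_0/(16\sqrt M)$ gives $\Delta\ge s_0^2/(128\sqrt M)$.

In both constructions, $10N/\kappa\le\Delta/2$ when $\kappa\ge c_0M^{2/3}$ and $c_0$ is large. Lemma 5 completes the proof. ∎

## EC.5. Proof of Theorem 4

*Part (a).* Maintain $\bar u$ by Step III. In each epoch, use an admissible one-epoch policy that maximizes $\mathbb E_mF_{\bar u}(\mathbf n)$. Here $\mathcal G_m$ can be taken to be the event $\bar u\ge u$, which is all that Lemma 3 uses.

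Let $\mathbf n^\circ$ be the counts of a policy attaining $V^\circ$, and put
$$
r^\circ=V^\circ-\mathbb E_mF_u(\mathbf n),\qquad G=F^*-V^\circ,\qquad s=\mathbb E_m[F_{\bar u}(\mathbf n)-F_{\tilde u}(\mathbf n)].
$$
Lemma 1 gives $G\le10N/\kappa$. On $\mathcal G_m$, optimality under $\bar u$ gives $\mathbb E_mF_{\tilde u}(\mathbf n)\ge\mathbb E_mF_{\tilde u}(\mathbf n^\circ)-s$. Applying (8) to both count vectors,
$$
r^\circ\le s+\mathbb E_mh(\mathbf n)-\mathbb E_mh(\mathbf n^\circ)\le s+8\eta\sqrt{N(r^\circ+G)}+8\eta\sqrt{NG}.
$$
Thus $r^\circ\lesssim s+N\eta^2+N\eta/\sqrt\kappa$. Sum over epochs using Lemma 3, and take
$$
\eta=\min\{1/4,\ (\ell^2/M)^{1/3},\ \ell\kappa^{1/4}M^{-1/2}\}.
$$

*Part (b).* Take $q=(1/2,1/2)$, $v\equiv1$, and $u\equiv1/K$, with seller 1 seeing the type. Displaying a uniformly random seller shows that the instance is $(K/8)$-thick.

Multiply the weight of seller 1's channel $e$ for type 1 by $1+\sigma\varepsilon$. With $\psi=\mathbf n_ef'(x_1(\mathbf n))/K\in[0,1]$, inequality (2) gives
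$$
-\varepsilon^2\le F_{u^\sigma}(\mathbf n)-F_u(\mathbf n)-\sigma\varepsilon\psi\le0 .
$$
Apply (10) to $\mathbb E_m\psi$, with $a=1$. Every policy earns, on average over $\sigma$, at most $V^\circ(u)+\varepsilon^2\sqrt M$ per epoch.

Under $u$, it is optimal to display a seller with the fewest proposals. This collects every available proposal and splits them as evenly as possible. Let $\pi^+$ break ties by showing seller 1 exactly to type 1. Let $\pi^-$ break ties by showing seller 1 exactly to type 2.

Couple the two policies by exchanging the types in periods with a tie. Their seller totals then agree, and their counts $\mathbf n_e$ differ by the number of proposals that seller 1 receives at ties. At least half of all proposals occur at ties, and in expectation half of those go to seller 1. So this number has mean at least $K/8$. Since $f'(x_1)\ge1/4$,
$$\mathbb E_{\pi^+}\psi-\mathbb E_{\pi^-}\psi\ge1/32.$$

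Using $\pi^\sigma$, the benchmark earns on average at least $V^\circ(u)+\varepsilon/64-\varepsilon^2$. With $\varepsilon=1/(256\sqrt M)$, the average regret is at least $M\varepsilon/128\gtrsim\sqrt M$. ∎
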